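# The Number of Benders Cuts Needed for Deterministic Policies in Random MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders methods for minimax regret in Markov decision processes (MDPs) with imprecise rewards prove optimality by collecting reward vectors, called cuts. With $n$ states and $m$ actions, $nm$ cuts always suffice for a stochastic policy. We ask how many are needed for a deterministic policy, on the random instances with unlimited connections used by Alizadeh, Traversi and Osmani. The minimum number is $e^{(\kappa_m+o(1))n}$. We determine $\kappa_m$ exactly from an $m\times m$ matrix game, together with the exponent for certifying any given fraction of the optimum. Although there are $m^n$ deterministic policies, $\kappa_m=\Theta(1/m)$. With two actions, the number of cuts passes from at most linear to exponential at the fraction $(76-96\ln2)/15\approx0.6305$. With three or more actions, generating cuts only at deterministic policies strictly increases the exponent. We also prove an exponential lower bound for random instances with limited connections.

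**Keywords:** Markov Decision Process, Minimax Regret, Deterministic Policy, Benders Decomposition, Average-Case Analysis

## 1. Introduction

The rewards of a sequential decision problem are often known only up to intervals. A standard response is to choose the policy whose worst loss, relative to the best policy for the true rewards, is smallest. Regan and Boutilier [2] compute such a policy by Benders decomposition. A master program optimizes against a finite list of reward vectors, and a slave program extends the list until the master's lower bound is tight.

The resulting policy is usually stochastic. Alizadeh, Traversi and Osmani [1] obtain the best *deterministic* policy by placing this decomposition inside a branch-and-bound. Their experiments use random instances with at most 15 states, and determinism costs about a factor six in running time. A variant called cut-and-branch, which below the root generates cuts only at deterministic solutions, is faster still. These observations suggest a question that does not depend on the implementation: *how long must the list of reward vectors be before it proves that a deterministic policy is optimal?*

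We know of no earlier answer. For combinatorial problems with interval costs, randomized minimax regret is within a factor two of its deterministic counterpart [3] and has been used as a lower bound [4]. Benders methods are known to converge finitely [5]. For general integer programs, exponential lower bounds for branch-and-bound with arbitrary integer disjunctions are known on specially constructed polytopes and their random perturbations [6, 7]. In contrast, certain random programs with a fixed number of constraints have polynomial trees [8]. None of these results gives the number of cuts on random regret problems, or says whether it is polynomial.

In this paper we determine its exponential rate. Two classical ideas enter the proof. We pass from cuts to trees by Helly's theorem, as Dadush and Tiwari do [6]. We treat a list of cuts as a covering code and use the random covering method of rate–distortion theory [9, 10]. For identical, non-interacting states, Section 3 amounts to the classical covering theorem of that theory. Here all states differ, they interact through the transitions, and the certificate must reach the exact optimum.

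Section 2 gives the definitions. Section 3 solves the covering problem for a sum of matrix games, and Section 4 derives the main result, Proposition 3. Section 5 treats two actions, many actions, cut-and-branch, and instances with limited connections.

## 2. Preliminaries

*MDPs with imprecise rewards.* There is a set $S$ of $n$ states, a set $A$ of $m\ge2$ actions, a transition function $P$ and a discount factor $\gamma\in[0,1)$. The initial distribution $\beta$ is uniform. The reward vector lies in a box
$$\mathcal R=\prod_{s,a}[\ell_{s,a},u_{s,a}]\subseteq[-1,1]^{S\times A}.$$
Policies are stationary. We write $V_r^\pi$ for the value function of $\pi$ under $r$, and $V_r^*$ for the optimal one.

*Minimax regret.* We multiply the usual regret by $(1-\gamma)n$, which affects no ratio:
$$R(\pi,r)=(1-\gamma)\sum_s\big(V_r^*(s)-V_r^\pi(s)\big),\qquad MR(\pi)=\max_{r\in\mathcal R}R(\pi,r).$$
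Let $MM_{\rm det}$ and $MM_{\rm st}$ be the minima of $MR$ over deterministic and over stochastic policies. The ratio $MM_{\rm st}/MM_{\rm det}$ is called $VR_{DS}$ in [1].

*Cuts and certificates.* A Benders cut consists of a reward vector $r$ and an adversary policy. It is strongest when that policy is optimal for $r$, and then it bounds the master objective below by $R(\pi,r)$. We therefore identify cuts with reward vectors.

A set $G\subseteq\mathcal R$ *certifies* $t$ if every deterministic $\pi$ has $R(\pi,r)\ge t$ for some $r\in G$. For $t\le MM_{\rm det}$, let $K(t)$ be the smallest size of such a set.

When either algorithm of [1] for deterministic policies stops, every leaf has master value at least $MM_{\rm det}$. Its cuts thus certify $MM_{\rm det}$, and it has called the slave at least $K(MM_{\rm det})$ times. The same holds if the master is solved exactly as an integer program.

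**Lemma 1.** *Suppose that $N$ convex sets of visitation frequencies together contain all deterministic policies, and that $MR\ge t$ on each set. Then $K(t)\le nmN$. In particular, $K(MM_{\rm st})\le nm$.*

*Proof.* Visitation frequencies form a polytope of dimension at most $n(m-1)$. Regret is affine in the frequency $f$ and convex in $r$. Let $C$ be one of the given sets. The convex sets $\{f\in C:R(f,r)<t\}$, with $r$ a vertex of $\mathcal R$, have empty intersection. By Helly's theorem, some subfamily of at most $n(m-1)+1\le nm$ of them has empty intersection. Collect the corresponding vertices for every $C$. □

*Random instances.* From Section 4 on, the endpoints of each interval are two independent uniform points of $[-1,1]$, drawn independently for each $(s,a)$. We fix $m$ and $\gamma$ and let $n\to\infty$. Limits and $o(\cdot)$ terms are in probability, and "with high probability" means with probability tending to one.

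Call the transitions *diffuse* if the rows $P(\cdot|s,a)$ are independent, the law of each row is invariant under permutations of $S$, and
$$\max_{s,a}\mathbb E\|P(\cdot|s,a)\|_2^2\to0 .$$
This covers the class `Random-unlim` of [1], where an action has $\lceil\log_2n\rceil$ uniformly chosen successors. We read its Gaussian weights as normalized absolute values of independent Gaussians. Any i.i.d. positive weights of finite variance would do, by the law of large numbers.

*The one-state game.* For one state with intervals $[\ell_a,u_a]$, define
$$M(a,j)=\begin{cases}u_j-\ell_a,&a\ne j,\\0,&a=j.\end{cases}$$
The row player minimizes, and $\operatorname{val}$ denotes the value in mixed strategies. Put
$$c(a)=\max_jM(a,j),\qquad d=\min_ac(a),\qquad v=\operatorname{val}M,\qquad z(\lambda)=\operatorname{val}\big(e^{\lambda M(a,j)}\big)_{a,j}.$$
Thus $d$ and $v$ are the deterministic and stochastic values of the game. We add a subscript $s$ to specify a state. For random intervals we write $\bar d=\mathbb Ed$ and $\bar v=\mathbb Ev$.

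All entries of $M$ lie in $[-2,2]$, so $\ln z$ is 2-Lipschitz. Each row and each column lies in an interval of length 2. The column with the largest $u_j$ is nonnegative, so $0\le v\le d$.

**Lemma 2.** *Let $\lambda\ge0$ and $W(\lambda)=\sum_ae^{-\lambda(c(a)-d)}$.*

1. $e^{\lambda v}\le z(\lambda)\le e^{\lambda v+\lambda^2/2}$.
2. $\max\{1/2,\,1/W(\lambda)\}\le z(\lambda)e^{-\lambda d}\le1$.
3. *For random intervals, $\psi(\lambda):=\mathbb E\ln W(\lambda)\to0$ as $\lambda\to\infty$, and $\bar v<\bar d$.*

*Proof.* (1) Apply Jensen's inequality to an optimal column strategy of $M$, and Hoeffding's lemma to an optimal row strategy.

(2) A row attaining $d$ gives the upper bound. Every row attains its maximum in one of the two columns with largest $u_j$, so mixing these equally gives the bound $1/2$. For the other bound, draw $a$ with probability proportional to $e^{-\lambda c(a)}$ and play a best column against $a$.

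(3) We have $c(a)=(\max_{j\ne a}u_j-\ell_a)_+$. Almost surely at most one of these numbers vanishes. The positive ones are almost surely distinct, because $\ell_a$ enters only $c(a)$. Hence $W(\lambda)\to1$, and dominated convergence applies.

If all intervals equal $[-1,1]$, then $d=2$ and $v=2-2/m$. By continuity, $v<d$ with positive probability. □

## 3. Finding a smallest set of cuts for independent states

Fix arbitrary intervals, with matrices $M_1,\dots,M_n$. For $\pi,\sigma\in A^S$, let
$$X(\pi,\sigma)=\sum_sM_s(\pi_s,\sigma_s),\qquad c(\pi)=\sum_sc_s(\pi_s)=\max_\sigma X(\pi,\sigma).$$
Given $t$, we say that $\sigma$ *covers* $\pi$ if $X(\pi,\sigma)\ge t$.

**Proposition 1.** *If $\mathcal C\subseteq A^S$ covers every $\pi$, then for all $\lambda\ge0$,*
$$\ln|\mathcal C|\ge\lambda t-\sum_s\ln z_s(\lambda).$$

*Proof.* Draw the $\pi_s$ independently from optimal row strategies of the games defining $z_s(\lambda)$. For every $\sigma$ we have $\mathbb Ee^{\lambda X(\pi,\sigma)}\le\prod_sz_s(\lambda)$. So $\sigma$ covers $\pi$ with probability at most $e^{-\lambda t}\prod_sz_s(\lambda)$. These probabilities must sum to at least one over $\mathcal C$. □

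For the converse, different policies call for different values of $\lambda$. We therefore sample along a whole path of values.

**Proposition 2.** *Fix an integer $\Lambda\ge2$ and let*
$$F=\max_{0\le\lambda\le\Lambda}\Big(\lambda t-\sum_s\ln z_s(\lambda)\Big).$$
*There is a set $\mathcal C$ with $\ln|\mathcal C|\le F+2n/\Lambda+O_{m,\Lambda}(\sqrt n)$ that covers every $\pi$ satisfying*
$$c(\pi)\ge t+\frac{n\ln(m\Lambda)}{\Lambda}+2\sqrt n.\tag{1}$$

*Proof.* Let $q_{s,\lambda}$ mix an optimal column strategy for $z_s(\lambda)$, with weight $1-1/\Lambda$, and the uniform distribution, with weight $1/\Lambda$.

Move a vector $\boldsymbol\lambda=(\lambda_s)$ from $(0,\dots,0)$ to $(\Lambda,\dots,\Lambda)$ by raising its coordinates cyclically in steps of $1/n$. To each of the $\Lambda n^2+1$ vectors visited, associate the product distribution $Q=\bigotimes_sq_{s,\lambda_s}$. These distributions do not depend on any policy.

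Fix $\pi$ satisfying (1). Let $\widetilde Q$ be the product distribution with marginals
$$q_{s,\lambda_s}(j)\,e^{\lambda_sM_s(\pi_s,j)}/Z_s,$$
where $Z_s$ normalizes. The two components of $q_{s,\lambda_s}$ give
$$Z_s\ge e^{-2/\Lambda}z_s(\lambda_s),\qquad Z_s\ge\frac{e^{\lambda_sc_s(\pi_s)}}{m\Lambda}.\tag{2}$$

Let $\mu$ be the mean of $X=X(\pi,\cdot)$ under $\widetilde Q$. Each row lies in an interval of length 2. Hence the variance of $X$ is at most $n$, and one step of the path changes $\mu$ by at most 2.

At the last vector, nonnegativity of the relative entropy of $\widetilde Q$ with respect to $Q$ gives $\Lambda\mu\ge\sum_s\ln Z_s$. By (1) and (2), $\mu\ge t+2\sqrt n$ there.

Take the first vector at which $\mu\ge t+2\sqrt n$. By Chebyshev's inequality, the event $\mathcal E=\{|X-\mu|\le2\sqrt n\}$ has $\widetilde Q$-probability at least $3/4$. Every element of $\mathcal E$ covers $\pi$.

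If this is the zero vector, then $\widetilde Q=Q$. Otherwise $X\le t+4\sqrt n+2$ on $\mathcal E$. With $\lambda=\min_s\lambda_s$, all coordinates lie in $[\lambda,\lambda+1/n]$. By (2) and the Lipschitz bound on $\ln z_s$, on $\mathcal E$ we have
$$\ln\frac{\widetilde Q(\sigma)}{Q(\sigma)}\le\lambda X-\sum_s\ln z_s(\lambda)+\frac{2n}\Lambda+4\le\Gamma:=F+\frac{2n}\Lambda+\Lambda(4\sqrt n+2)+4 .$$
Since $F\ge0$, in both cases $Q(\mathcal E)\ge\frac34e^{-\Gamma}$.

Draw $\lceil2nme^\Gamma\rceil$ independent samples from each distribution $Q$ on the path. A given $\pi$ satisfying (1) stays uncovered with probability at most $e^{-3nm/2}<m^{-n}$. A union bound over the $m^n$ policies finishes the proof. □

## 4. Theoretical analysis of random instances

We first show that diffuse transitions separate the states, simultaneously for all policies and rewards. Extend $X$ linearly to stochastic policies. For $r\in\mathcal R$, let $\sigma(r)_s$ be an action maximizing $r(s,\cdot)$. For $\sigma\in A^S$, let $r^\sigma$ take the upper endpoint at each $(s,\sigma_s)$ and the lower endpoint elsewhere.

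**Lemma 3.** *For diffuse transitions there is $\varepsilon=o(1)$ such that, for all stochastic $\pi$ and all $r$ and $\sigma$,*
$$R(\pi,r)\le X(\pi,\sigma(r))+\varepsilon n,\qquad R(\pi,r^\sigma)\ge X(\pi,\sigma)-\varepsilon n.\tag{3}$$
*Consequently, $|MM_{\rm det}-\sum_sd_s|\le\varepsilon n$ and $|MM_{\rm st}-\sum_sv_s|\le\varepsilon n$.*

*Proof.* Let $P_\pi$ be the transition matrix of $\pi$, and put $\Delta=\max_\pi\|\beta P_\pi-\beta\|_1$. Then
$$\Delta\le\max_{x\in\{\pm1\}^S}\frac1n\sum_sY_s(x),\qquad Y_s(x)=\max_a\big|(P(\cdot|s,a)-\beta)\cdot x\big|\in[0,2].$$
For a row $p$ of $P$, permutation invariance gives
$$\mathbb E\big((p-\beta)\cdot x\big)^2\le\frac n{n-1}\,\mathbb E\|p\|_2^2 .$$
Hence $\mathbb EY_s(x)\le\zeta_n$ for some $\zeta_n\to0$ that does not depend on $s$ or $x$.

For fixed $x$ the $Y_s(x)$ are independent, and convexity gives $\mathbb Ee^{\tau Y_s(x)}\le1+\zeta_ne^{2\tau}$ for $\tau>0$. For any $y>0$, taking $\tau=2/y$ yields
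$$\Pr(\Delta\ge y)\le2^n\exp\big(n\zeta_ne^{4/y}-2n\big)\to0 .$$

Stochastic matrices do not increase $\ell_1$ distances between distributions, so $\|\beta P_\pi^i-\beta\|_1\le i\Delta$. The discounted state distribution $(1-\gamma)\sum_i\gamma^i\beta P_\pi^i$ is therefore within $\gamma\Delta/(1-\gamma)$ of $\beta$.

This holds both for $\pi$ and for the adversary's policy, and $|r|\le1$. With $\varepsilon=2\gamma\Delta/(1-\gamma)$, it follows that $R(\pi,r)$ is within $\varepsilon n$ of
$$\sum_s\Big(\max_jr(s,j)-\sum_a\pi(s,a)r(s,a)\Big).$$
This sum is at most $X(\pi,\sigma(r))$, and for $r=r^\sigma$ it is at least $X(\pi,\sigma)$. This proves (3). In particular $MR(\pi)$ is within $\varepsilon n$ of $\max_\sigma X(\pi,\sigma)$, which can be minimized state by state. □

**Proposition 3 (main result).** *For random intervals and diffuse transitions, and for every $\alpha\in(0,1]$,*
$$\frac1n\ln K(\alpha\,MM_{\rm det})\ \longrightarrow\ \kappa_m(\alpha):=\sup_{\lambda\ge0}\big(\lambda\alpha\bar d-\mathbb E\ln z(\lambda)\big).$$
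*Moreover, $VR_{DS}\to\rho_m:=\bar v/\bar d<1$, and $\rho_m$ is a sharp threshold:*

- *if $\alpha<\rho_m$, then $K(\alpha\,MM_{\rm det})\le nm$ with high probability;*
- *if $\alpha>\rho_m$, then $\kappa_m(\alpha)\ge(\alpha\bar d-\bar v)^2/2>0$.*

*Proof.* By Lemma 3 and the law of large numbers, $MM_{\rm det}/n\to\bar d$ and $MM_{\rm st}/n\to\bar v$. The statements about $\rho_m$ follow from Lemmas 1 and 2. Lemma 2(2) also gives $\kappa_m(\alpha)\le\ln2$.

*Lower bound.* Suppose $G$ certifies $\alpha MM_{\rm det}$. By (3), the vectors $\sigma(r)$ with $r\in G$ cover all deterministic policies at level $\alpha MM_{\rm det}-\varepsilon n$. For each fixed $\lambda$, Proposition 1 gives
$$\tfrac1n\ln|G|\ge\lambda\alpha\bar d-\mathbb E\ln z(\lambda)-o(1).$$

*Upper bound.* Fix $\Lambda$ and apply Proposition 2 with $t=\alpha MM_{\rm det}+\varepsilon n$. The functions $\ln z_s$ are 2-Lipschitz, so the law of large numbers holds uniformly on $[0,\Lambda]$. Therefore
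$$\tfrac1n\ln|\mathcal C|\le\kappa_m(\alpha)+2/\Lambda+o(1).$$
By (3), the cuts $r^\sigma$ with $\sigma\in\mathcal C$ give regret at least $\alpha MM_{\rm det}$ to every policy satisfying (1).

For each remaining policy, add one of its own worst-case rewards. This gives it regret at least $MM_{\rm det}$. Since $t\le\sum_sd_s+2\varepsilon n$, each such policy satisfies
$$c(\pi)-\sum_sd_s\le D:=\frac{n\ln(m\Lambda)}\Lambda+2\varepsilon n+2\sqrt n .$$
Their number is at most
$$\sum_\pi e^{\sqrt\Lambda\,(D-c(\pi)+\sum_sd_s)}=e^{\sqrt\Lambda D}\prod_sW_s(\sqrt\Lambda)=\exp\Big[n\Big(\frac{\ln(m\Lambda)}{\sqrt\Lambda}+\psi(\sqrt\Lambda)+o(1)\Big)\Big].$$
Letting $\Lambda\to\infty$ and using Lemma 2(3) completes the proof. □

We write $\kappa_m=\kappa_m(1)$. This constant depends neither on $\gamma$ nor on the particular diffuse model. The next lemma transfers the lower bound to search trees, and to the limited stochastic policies of [1], which use at most $k$ actions per state.

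**Lemma 4.** *Under the hypotheses of Proposition 3, the following hold with high probability.*

1. *Every branch-and-bound tree that proves the value $MM_{\rm det}$ using the stochastic relaxation has at least $e^{(\kappa_m-o(1))n}$ leaves. This holds even with arbitrary linear disjunctions on the visitation frequencies.*
2. *For $k<m$, proving optimality among limited stochastic policies of cardinality $k$ requires $e^{\Omega(n)}$ cuts.*

*Proof.* The first claim follows by applying Lemma 1 to the leaves.

For the second, let $d^{(k)}$ be the one-state minimax value when the row player may mix at most $k$ rows. It is at least $v$, and it equals 2 when all intervals are $[-1,1]$. By continuity, $\mathbb Ed^{(k)}>\bar v$. By (3), the optimal limited regret divided by $MM_{\rm det}$ tends to $\mathbb Ed^{(k)}/\bar d>\rho_m$. Cuts proving this bound for all limited policies prove it for the deterministic ones, so Proposition 3 applies. □

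## 5. Results for particular instances and algorithms

Sections 5.1–5.3 keep the hypotheses of Proposition 3.

### 5.1. Two actions and the determinised policy

The *determinised policy* $\hat\pi$ of [1] takes, in each state, a most probable action of an optimal stochastic policy.

**Proposition 4.** *For $m=2$,*
$$\rho_2=\frac{76-96\ln2}{15}=0.6305\ldots,\qquad\kappa_2>0.085,\qquad\frac{MR(\hat\pi)}{MM_{\rm det}}\to1 .$$

*Proof.* Let $a\ge b$ be the two values of $c$. Then $d=b$ and $v=ab/(a+b)$.

*The threshold.* Let $s_1,s_2,s_3$ be the spacings between the four ordered endpoints. The two intervals are disjoint, crossing or nested, each with probability $1/3$, independently of the spacings. In the first case $b=0$. In the other two, $\{a,b\}$ is $\{s_1+s_2+s_3,\,s_2\}$ and $\{s_1+s_2,\,s_2+s_3\}$, respectively.

In the expectation of a homogeneous function of degree one or two, we may replace the spacings by independent unit exponentials $e_i$, and multiply by $2/5$ or $4/30$, respectively. This gives $\bar d=\frac2{15}(1+\frac32)=\frac13$.

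Next put $T=e_1+e_2+e_3$, $x=e_2/T$ and $U=e_1/(e_1+e_3)$. These variables are independent. We have $\mathbb ET=3$ and $\mathbb ET^2=12$, the density of $x$ is $2(1-x)$, and $U$ is uniform. In the crossing and nested cases, $v$ becomes
$$\frac{Tx}{1+x}\qquad\text{and}\qquad\frac{T\big(x+(1-x)^2U(1-U)\big)}{1+x}.$$
Therefore
$$\bar v=\frac2{15}\int_0^1\frac{12x(1-x)+(1-x)^3}{1+x}\,dx=\frac{76-96\ln2}{45},$$
$$\mathbb Ev^2=\frac{16}{15}\int_0^1\frac{(1-x)\big(2x^2+\frac13x(1-x)^2+\frac1{30}(1-x)^4\big)}{(1+x)^2}\,dx=\frac2{45}\Big(\frac{509}5-144\ln2\Big)<0.0884 .$$

*The exponent.* Let $\lambda>0$ and $b>0$. Solving the $2\times2$ game gives
$$\frac1{z(\lambda)-1}=\phi(1/a)+\phi(1/b),\qquad\phi(y)=\frac1{e^{\lambda/y}-1}.$$
The function $\phi$ is convex, because $\lambda\phi'(y)=(w/\sinh w)^2$ with $w=\lambda/(2y)$. Since $1/a+1/b=1/v$, we get
$$z(\lambda)\le\frac{1+e^{2\lambda v}}2\le e^{\lambda v+\lambda^2v^2/2}.$$
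This also holds for $b=0$, where $z=1$. Optimizing over $\lambda$ gives $\kappa_2\ge(\bar d-\bar v)^2/(2\,\mathbb Ev^2)>0.085$.

*The determinised policy.* By Lemma 3, the one-state maximum regrets of an optimal stochastic policy exceed the values $v_s$ by at most $2\varepsilon n$ in total. Wherever $\hat\pi$ takes the worse action, that action had probability at least $1/2$. The excess at such a state is at least
$$\frac a2-\frac{ab}{a+b}\ge\frac{a-b}4 .$$
Hence $c(\hat\pi)\le\sum_sd_s+8\varepsilon n$, and (3) gives the claim. □

With two actions, determinising is thus asymptotically optimal. Yet showing by cuts that it is within even a factor $1.58$ of the optimum takes exponentially many of them, since $1/1.58>\rho_2$.

### 5.2. Many actions

More actions give more policies to exclude. Nevertheless, the exponent tends to zero.

**Proposition 5.** *As $m\to\infty$, $\kappa_m=\Theta(1/m)$.*

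*Proof.* Let $L=1-z(\lambda)e^{-\lambda d}$. By Lemma 2(2), $0\le L\le1/2$, so
$$L\le\lambda d-\ln z(\lambda)\le2L .$$
It suffices to show that $\sup_\lambda\mathbb EL=\Theta(1/m)$.

Halving $M$ only rescales $\lambda$. We may therefore take $M(a,j)=y_a-x_j$ for $a\ne j$, where $x_a=(1-u_a)/2$ and $y_a=(1-\ell_a)/2$. Number the actions so that $x_1<\dots<x_m$. Given the $x_a$, the $y_a$ are independent and uniform on $[x_a,1]$. Put
$$w=x_2-x_1,\qquad Y=\min_{a\ge2}y_a,\qquad Y'=\min_{a\ge3}y_a .$$
Then $c(1)=(y_1-x_2)_+$, and $c(a)=y_a-x_1$ for $a\ge2$.

Before renumbering, each $x_a$ is stochastically smaller than a uniform variable and each $y_a^2$ is uniform. Also, $Y'$ is at most the third smallest $y_a$. Hence
$$\mathbb Ew\le\mathbb Ex_2\le\frac2{m+1},\qquad\mathbb EY'^2\le\frac3{m+1}.\tag{4}$$

*Upper bound.* The event $x_2>1/2$ has probability $O(1/m)$. Outside it, condition on everything except $y_1$ and $y_2$, whose densities are then at most 2. If $\lambda d=0$ then $L=0$. Otherwise define, for $a=1,2$,
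$$t_a=\frac{e^{\lambda d}-1}{e^{\lambda c(a)}-1}\le\min\Big\{\frac d{c(a)},\ e^{-\lambda(c(a)-d)}\Big\}.$$
We bound the contribution of three cases to the conditional expectation of $L$.

*Case 1: $y_1\le Y$.* Here $d=y_1-x_2\le Y'$. Play column 1 with probability $t_2$ and column 2 otherwise. Every row except the first then pays at least $e^{\lambda d}$, and the first pays at least $e^{\lambda d}(1-\lambda dt_2)$. So $L\le\lambda Y'e^{-\lambda(y_2-y_1)}$. Integrating over $y_2\ge y_1$ and then over $y_1\le Y'$ gives at most $4Y'^2$.

*Case 2: $Y<y_1<Y+w$.* This has probability at most $2w$.

*Case 3: $y_1\ge Y+w$.* Here $d=Y-x_1\le Y'$ does not depend on $y_1$. Play column 2 with probability $t_1$ and column 1 otherwise. Row 1 pays $e^{\lambda d}$, and each row $a\ge3$ pays at least $e^{\lambda d}(1-\lambda wt_1)$. Row 2 pays at least $e^{\lambda d}$ if $t_1+t_2\le1$, and at least $e^{\lambda d}(1-\lambda dt_1)$ in any case. Therefore
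$$L\le\lambda wt_1+\lambda dt_1\mathbf 1\{t_1+t_2>1\}.$$
Integrating $\lambda t_1$ over $y_1$ gives at most 2, so the first term contributes at most $2w$. For the second term we distinguish two ranges.

- If $c(2)\le2d$, then $y_2\le2Y'$. The contribution is at most $2Y'\cdot4Y'=8Y'^2$.
- If $c(2)>2d$, then $d=Y'-x_1$ and $t_2<1/2$. The inequality $t_1>1-t_2$ forces $0\le c(1)-d\le2dt_2$, which has probability at most $4dt_2$ over $y_1$. Integrating $4d^2\lambda t_2$ over $y_2$ gives at most $8Y'^2$.

The total is at most $4w+20Y'^2$. By (4), $\mathbb EL=O(1/m)$ uniformly in $\lambda$.

*Lower bound.* Take $\lambda=m$ and consider the event
$$w\ge\frac1m,\qquad0\le y_1-Y-w\le\frac1{10m}.$$
We have $\Pr(w\ge1/m)\to e^{-2}$ and $Y+w\to0$. The conditional density of $y_1$ is at least 1 on $[x_1,1]$. So the event has probability $\Omega(1/m)$.

On this event, $d=Y-x_1\ge w$ and $c(1)\le d+1/(10m)$. Mix row 1 and the row attaining $Y$ equally. In column 1 their entries are $0$ and $d$. In any other column they are at most $c(1)$ and $d-w$. Hence
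$$z(m)e^{-md}\le\frac{e^{1/10}+e^{-1}}2<\frac34,$$
and $L>1/4$. □

### 5.3. The cost of cut-and-branch

Call a cut *lazy* if it maximizes $R(\pi,\cdot)$ for some deterministic $\pi$. Every cut that cut-and-branch generates below the root is lazy. With three or more actions, this restriction costs an exponential factor over the smallest certificate, unless the root itself generates exponentially many cuts.

**Proposition 6.** *For each $m\ge3$ there is $\eta>0$ such that the following holds with high probability. Every set that certifies $MM_{\rm det}$ and has at most $e^{\eta n}$ non-lazy cuts has at least $e^{(\kappa_m+\eta)n}$ elements.*

*Proof.* Let $J_s$ consist of the two actions with the largest upper endpoints at $s$. Let $\xi_s>0$ be the difference between the second and third largest upper endpoints. For every row $a$ and every $j\notin J_s$, we have $c_s(a)-M_s(a,j)\ge\xi_s$.

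If $r$ is a worst-case reward for a deterministic $\pi$, then (3) gives $c(\pi)-X(\pi,\sigma(r))\le2\varepsilon n$. For any $x>0$, the number of states with $\sigma(r)_s\notin J_s$ is therefore at most
$$\#\{s:\xi_s<x\}+2\varepsilon n/x .$$
So this number is $o(n)$, uniformly over lazy cuts.

By Lemma 2, the continuous function $\lambda\bar d-\mathbb E\ln z(\lambda)$ vanishes at $0$ and tends to $0$ at infinity. It thus attains its supremum $\kappa_m>0$ at some $\lambda>0$, which we fix.

Let $z^J$ be the value of the exponentiated game restricted to the columns $J$. Then $1\le z^J\le z$. When all intervals equal $[-1,1]$,
$$z^J=e^{2\lambda}-\frac{e^{2\lambda}-1}2<e^{2\lambda}-\frac{e^{2\lambda}-1}m=z .$$
By continuity, $z^J<z$ with positive probability.

Draw the $\pi_s$ independently. With probability $1-\tau$ use an optimal row strategy for $z_s$, and with probability $\tau$ use one for $z_s^J$. Then $\mathbb Ee^{\lambda M_s(\pi_s,j)}$ is at most $(1-\tau)z_s+\tau e^{2\lambda}$ for every $j$, and at most $(1-\tau)z_s+\tau z_s^J$ for $j\in J_s$. Both bounds lie in $[1,e^{2\lambda}]$. For small $\tau>0$,
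$$\kappa':=\lambda\bar d-\mathbb E\ln\big((1-\tau)z+\tau z^J\big)>\kappa_m,\qquad\kappa'':=\lambda\bar d-\mathbb E\ln\big((1-\tau)z+\tau e^{2\lambda}\big)>0 .$$

By (3) and Markov's inequality, any cut gives $\pi$ regret at least $MM_{\rm det}$ with probability at most $e^{-(\kappa''-o(1))n}$. For a lazy cut, this probability is at most $e^{-(\kappa'-o(1))n}$.

Take $0<\eta<\min\{\kappa'',\kappa'-\kappa_m\}$. The non-lazy cuts together account for probability $o(1)$, so at least $e^{(\kappa'-o(1))n}$ lazy cuts are needed. □

### 5.4. Limited connections

Suppose now that each state $s$ draws a set $N(s)$ of at most $b$ states, where $b$ is fixed. These sets have permutation-invariant laws and are independent of each other and of the intervals. All transitions from $s$ lead into $N(s)$, with arbitrary probabilities. This includes the class `Random-lim` of [1]. Lemma 3 does not apply, but the number of cuts is still exponential.

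**Proposition 7.** *There is $\eta=\eta(m,b,\gamma)>0$ such that, with high probability,*
$$K\big((1-\eta)MM_{\rm det}\big)\ge e^{\eta n}.$$

*Proof.* Let $\omega=1/(12m)$ and choose $h$ with $\gamma^{h+1}/(1-\gamma)\le\omega/2$. Call a state *isolated* if:

- it belongs to no set $N(s')$;
- all its intervals contain $[-1+\omega,1-\omega]$;
- at every state reachable from it in $1,\dots,h$ steps through the sets $N(\cdot)$, all endpoints have absolute value at most $\omega(1-\gamma)/2$.

Let $I$ be the number of isolated states. We first show that $I=\Omega(n)$ with high probability.

A state meets the first condition with probability at least $(1-b/n)^n$. By the bounded differences inequality, at least $e^{-b}n/2$ states meet it with high probability. Given the sets $N(\cdot)$, each of these states is isolated with probability bounded below by a positive constant.

Two such events are conditionally independent when the $h$-step forward neighbourhoods of the two states are disjoint. These neighbourhoods have bounded size, and exposing them one set at a time shows that they meet with probability $O(1/n)$. The expected conditional variance of $I$ is thus $O(n)$, and Chebyshev's inequality gives $I=\Omega(n)$.

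At an isolated state, the discounted reward after the first step has absolute value at most $\omega$. So $V_r^*(s)-V_r^\pi(s)$ is within $2\omega$ of $\max_jr(s,j)-r(s,\pi_s)$. At every other state, this difference does not depend on the actions or rewards at isolated states.

Let $\pi^*$ be an optimal deterministic policy. Let $C$ be the maximum over $r$ of the sum of $V_r^*(s)-V_r^{\pi^*}(s)$ over the non-isolated states. The adversary can choose the rewards at isolated states separately, so
$$MM_{\rm det}\ge(1-\gamma)\big(C+(2-4\omega)I\big).$$

Let $\pi$ agree with $\pi^*$ outside the isolated states, and be independent and uniform on them. Fix $r$, and let $B$ count the isolated states with $\pi_s=\sigma(r)_s$. Then
$$R(\pi,r)\le(1-\gamma)\big(C+(2+2\omega)I-2B\big).$$
The variable $B$ is binomial with parameters $I$ and $1/m$. By Chernoff's bound, $B\ge I/(2m)$ except with probability at most $e^{-I/(8m)}$. In that case
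$$R(\pi,r)\le MM_{\rm det}-\frac{(1-\gamma)I}{2m}.$$
Certifying any larger value therefore takes at least $e^{I/(8m)}$ cuts. Since $I=\Omega(n)$ and $MM_{\rm det}\le2n$, the proposition follows. □

## 6. Conclusions

On random MDPs with diffuse transitions, the smallest set of Benders cuts proving the optimality of a deterministic policy has size $e^{(\kappa_m+o(1))n}$. The exponent is given by a one-state game and has order $1/m$. The limit of the ratio $VR_{DS}$ is exactly the threshold for the fraction of the deterministic optimum that subexponentially many cuts can certify.

The results concern certificates made of cuts. They do not make good policies hard to find: by Lemma 3, minimizing $c_s$ in each state is already asymptotically optimal. The upper bound shows that a certificate of the stated size exists, not that the algorithms of [1] find it. Finally, our error terms decay slowly, so we make no numerical prediction for instances with 10 or 15 states. The exact exponent for limited connections remains open.
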